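# A Sharp Threshold for the Number of Passes in High-Dimensional Shape Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-flat radius of a set of $n$ points in $\mathbb{R}^d$ is the smallest $R$ such that some $k$-dimensional flat passes within distance $R$ of all the points. The linear-time approximation scheme of Har-Peled and Varadarajan scans its input a number of times that grows with $k$. We ask whether this is necessary for algorithms with small memory. Here coordinates are integers in $[-\Delta,\Delta]$, and small memory means $n^{o(1)}(d\log\Delta)^{O(1)}$ bits, with arbitrary dependence on $k$ and on the approximation factor.

The answer changes at the factor $\sqrt{1+e^{-2}}\approx1.0655$. Every larger factor is achievable with a number of passes independent of $k$. Every smaller factor requires $\Omega(\log k/\log\log k)$ passes. Moreover, every fixed factor strictly between $1$ and $3/\sqrt8\approx1.0607$ takes $\Theta(k)$ passes. As $\varepsilon\to0$, the factor $1+\varepsilon$ takes at least $(1-o(1))k/(8\varepsilon)$ passes, which is tight up to $O(\log(1/\varepsilon))$. The lower bounds are unconditional, and hold for randomized algorithms that only estimate the radius.

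## 1 Introduction

For a set $P$ of $n$ points in $\mathbb{R}^d$ and a flat $\mathcal F$, write $\mathcal{RD}(\mathcal F,P)=\max_{p\in P}\operatorname{dist}(\mathcal F,p)$. The minimum of this quantity over all $k$-flats is the *$k$-flat radius* $R_k^{opt}(P)$. Throughout, $1\le k<d$.

Har-Peled and Varadarajan [HV04] approximate $R_k^{opt}(P)$ within a factor $1+\varepsilon$ in $O(nd)$ time, for fixed $k$ and $\varepsilon$. Their algorithm alternates between scanning $P$ for a farthest point and consulting an oracle, which is then removed by trying all its answers. If these trials run side by side, the algorithm keeps only $O(d)$ numbers. However, it reads the input $e^{O(k^2)}\varepsilon^{-(2k+1)}\log(1/\varepsilon)$ times, and each scan depends on the previous one. We study how far this number can be reduced by any algorithm with small memory.

Panigrahy [Pan04] lowered the number of iterations to $O(1/\varepsilon^2)$ for fixed $k$, keeping an $e^{O(k^2)}$ dependence on $k$. Shyamalkumar and Varadarajan [SV12] showed that $O((k^2/\varepsilon)\log(k/\varepsilon))$ input points span a flat containing a near-optimal solution. In a single pass, Chan [Cha06] obtains a constant factor for $k=1$. Esfandiari et al. [EKM+24] obtain the factor $\tilde O(\sqrt k\log(n\kappa))$ in one pass, where $\kappa$ is a condition number, with memory polynomial in $k$.

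On the negative side, Agarwal and Sharathkumar [AS15] proved one-pass lower bounds for the enclosing ball and the width. Giliberti, Hajiaghayi and Monemizadeh [GHM26] recently showed that $2/\sqrt e$ is the exact one-pass threshold for the enclosing ball. We know of no published lower bound showing that the number of passes for estimating the $k$-flat radius must grow with $k$.

Let $\operatorname{pass}(k,\alpha)$ be the least number of passes in which an algorithm with small memory can estimate $R_k^{opt}$ within the factor $\alpha$ (Definition 2.1). Put
$$\alpha^*=\sqrt{1+e^{-2}}.$$
We prove the following.

- **Small factors.** In Section 3 we show, for all integers $k,\ell\ge1$, that $k\ell$ passes need $\Omega(n)$ bits to achieve any fixed factor below $\sqrt{1+1/(4\ell+4\sqrt\ell)}$. This holds in dimension $O(\log n)$, with constants depending on $k$, $\ell$ and the factor.

- **Above the threshold.** In Section 4 we show that $\operatorname{pass}(k,\alpha^*+\varepsilon)=O(1/\varepsilon^2)$ for every $k$. A variant gives $\operatorname{pass}(k,1+\varepsilon)=O((k/\varepsilon)\log(2/\varepsilon))$, so the bound of Section 3 is nearly tight. Both algorithms are deterministic and return a flat. Their memory is exponential in a polynomial of $k/\varepsilon$.

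- **Below the threshold.** In Section 5 we show that $\operatorname{pass}(k,\alpha)=\Omega(\log k/\log\log k)$ for every fixed $1<\alpha<\alpha^*$.

The threshold is our main result, and it arises as follows. Over several passes, an algorithm builds nested flats $\mathcal V_1\subseteq\mathcal V_2\subseteq\cdots$. It can ensure that each input point behaves well with respect to *most* of these flats, but the exceptional flats differ from point to point. Averaging over the passes leads to the matrix $\mathbf E_i[\Pi_i\Pi\,\Pi_i]$, where the $\Pi_i$ are nested projectors and $\Pi$ is a projector of rank $k$. The supremum of its $(k+1)$-st eigenvalue, over all $k$ and all such projectors, is $1/(1+e^2)$.

To turn the extremal matrices into a lower bound, we must force every flat to behave like such an average. We do this with a stream whose segments each know almost all of a hidden tree of pointers. This brings in number-on-the-forehead communication.

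## 2 Preliminaries

**Definition 2.1** The input is a sequence of $n$ points of $\{-\Delta,\dots,\Delta\}^d$, where $\Delta\ge2$ and repetitions are allowed. It is read in the same order in each pass. The *memory* of an algorithm is the number of bits it carries from one point to the next; computation and random bits are free. The algorithm *$\alpha$-estimates* the radius if, with probability at least $2/3$, it outputs a number in $[R_k^{opt}(P),\alpha R_k^{opt}(P)]$.

We let $\operatorname{pass}(k,\alpha)$ be the least number of passes for which this is possible with memory $n^{o(1)}(d\log\Delta)^{O(1)}$. The memory bound may depend arbitrarily on $k$ and $\alpha$.

If the final state of an algorithm determines a good flat, one more pass measures its radius. So our lower bounds also apply to finding a flat, with the loss of one pass.

For a flat $\mathcal V$, let $\operatorname{proj}(\mathcal V,p)$ be its point nearest to $p$. Let $\Pi_{\mathcal V}$ be the orthogonal projector onto the linear subspace parallel to $\mathcal V$.

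### 2.1 Detours

**Definition 2.2** The *detour* from $p$ to $\mathcal F$ through $\mathcal V$ is
$$\mathcal D(\mathcal F,\mathcal V,p)=\operatorname{dist}(\mathcal V,p)^2+\operatorname{dist}(\mathcal F,\operatorname{proj}(\mathcal V,p))^2 .$$

It equals $\operatorname{dist}(\mathcal F,p)^2$ if $p\in\mathcal V$ or if $\mathcal F\subseteq\mathcal V$. If both flats contain the origin, it equals $\|p\|^2-\|\Pi_{\mathcal F}\Pi_{\mathcal V}p\|^2$.

### 2.2 An Extremal Function

For $0<\lambda<1/2$, define a concave, continuously differentiable function by
$$f_\lambda(t)=\frac{t}{2\sqrt\lambda}\ \text{ on }[0,2\lambda],\qquad f_\lambda(t)=\sqrt{t-\lambda}\ \text{ on }[2\lambda,1].$$
Direct calculation gives
$$t-f_\lambda(t)^2\le\lambda,\qquad \int_0^1f_\lambda'(t)^2\,dt=\frac12+\frac14\ln\frac{1-\lambda}{\lambda}. \tag{1}$$
The integral equals $1$ at $\lambda^*=1/(1+e^2)$ and exceeds $1$ for smaller $\lambda$. Note that $(\alpha^*)^2=1/(1-\lambda^*)$.

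### 2.3 Copies of a Configuration

Both lower bounds start from a fixed Euclidean space $E=H_0\oplus\cdots\oplus H_L$ and a $k$-dimensional linear subspace $\mathcal F\subseteq E$. They hide one copy of $E$ among many others, using nearly orthogonal vectors as in [AS15].

Fix a small $\eta>0$. Given a set of *nodes*, assign unit vectors $e(u)\in\mathbb R^{d'}$ to them so that $|\langle e(u),e(v)\rangle|\le\eta$ for $u\ne v$. Random sign vectors achieve this with $d'$ logarithmic in the number of nodes. A sequence of nodes $u=(u_0,\dots,u_L)$ defines an isometric embedding
$$J_u:E\to E\otimes\mathbb R^{d'},\qquad J_ux=\sum_jx_j\otimes e(u_j),$$
where $x_j$ is the component of $x$ in $H_j$.

**Lemma 2.3** *Let $u$ and $v$ be sequences of nodes.*

*(i) Let $\mathcal V$ be the sum of the spaces $H_j$ with $u_j=v_j$. Then $\operatorname{dist}(J_v\mathcal F,J_ux)^2\le\mathcal D(\mathcal F,\mathcal V,x)+2\eta\|x\|^2$.*

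*(ii) Let $K=-K\subseteq E$ be compact. Suppose that $\mathcal{RD}(\mathcal G,K)\ge\beta$ for every linear subspace $\mathcal G\subseteq E$ of dimension at most $k$. Then every set containing $J_vK$ has $k$-flat radius at least $\beta$.*

*Proof:* (i) The left side is $\|x\|^2-\|\Pi_{\mathcal F}J_v^TJ_ux\|^2$. The matrices $J_v^TJ_u$ and $\Pi_{\mathcal V}$ have norm at most $1$ and differ by at most $\eta$ in norm.

(ii) Projecting a flat onto $J_vE$ does not increase its distance to points of $J_vE$. Translating it to the origin then does not increase its radius with respect to a symmetric set. ∎

Each of our hard streams has a constant number of segments. A segment lists sets $J_uK$, where $K$ comes from a fixed finite family of compact sets. To make such a stream legal, replace each $K$ by a finite $\eta$-net of $K$, and round all coordinates to multiples of $\eta/\sqrt d$. This changes the radius by at most $2\eta$, and after scaling we have $\Delta=O(\sqrt d)$.

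We also pad each segment with copies of the origin, so that its length does not depend on the instance. This is harmless, since the flats $J_v\mathcal F$ contain the origin. We call these steps *discretization*.

## 3 A Lower Bound for Small Factors

Fix integers $k,\ell\ge1$, and put
$$L=k\ell,\qquad h^2=\frac2{\sqrt\ell},\qquad \lambda=\frac{h^2}{(4+h^2)(1+\ell h^2)}=\frac1{(2\sqrt\ell+1)^2}.$$

**The Configuration.** Let $H_0=\mathbb R^k$ with standard basis $e_1,\dots,e_k$, and let $H_1,\dots,H_L$ be lines. Write a point of $E$ as $x=(a,y)$, with $a\in\mathbb R^k$ and $y\in\mathbb R^L$. Let $\mathcal F$ be the subspace on which $y_j=h\,a_{\lceil j/\ell\rceil}$ for all $j$. Then
$$\|\Pi_{\mathcal F}(a,y)\|^2=\frac{\|a+h\sum_jy_je_{\lceil j/\ell\rceil}\|^2}{1+\ell h^2}.$$
Define two quadratic forms,
$$\mathrm{on}(x)=\|\Pi_{\mathcal F}(a,y)\|^2-\lambda\|x\|^2,\qquad \mathrm{off}(x)=\|\Pi_{\mathcal F}(a,0)\|^2-\lambda\|x\|^2,$$
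and the following symmetric sets of unit vectors:

- $K_0$ consists of those with $\operatorname{supp}y\subseteq\{1\}$ and $\mathrm{on}(x)\ge0$.
- $K_j$, for $1\le j<L$, consists of those with $\operatorname{supp}y\subseteq\{j,j+1\}$, $\mathrm{on}(x)\ge0$ and $\mathrm{off}(x)\ge0$.
- $K_L$ consists of those with $\operatorname{supp}y\subseteq\{L\}$ and $\mathrm{off}(x)\ge0$.

**Lemma 3.1** *Every linear subspace $\mathcal G\subseteq E$ of dimension at most $k$ is orthogonal to some vector of $K_0\cup\cdots\cup K_L$.*

*Proof:* All unit vectors $(a,0)$ lie in $K_0$, so we may assume that $\mathcal G^\perp$ contains none. The map $(a,y)\mapsto y$ is then injective on $\mathcal G^\perp$. It is also onto, since $\dim\mathcal G^\perp\ge L$. So for each $j$ there is $x^j\in\mathcal G^\perp$ whose $y$-part is the $j$-th unit vector.

Put $t=2/(4+h^2)$, $S=t\cdot\mathrm{on}+(1-t)\cdot\mathrm{off}$, and $D=\mathrm{on}-\mathrm{off}$. If $a$ is the $H_0$-part of $x^j$, expanding gives
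$$S(x^j)=\frac{\|2a+he_{\lceil j/\ell\rceil}\|^2}{(4+h^2)(1+\ell h^2)}\ge0.$$
We have $\mathrm{on}=S+(1-t)D$ and $\mathrm{off}=S-tD$. If $D(x^1)\ge0$, a multiple of $x^1$ lies in $K_0$. If $D(x^L)\le0$, a multiple of $x^L$ lies in $K_L$.

Otherwise $D(x^j)\le0\le D(x^{j+1})$ for some $j<L$. Choose the sign so that the bilinear form of $S$ is nonnegative on the pair $x^j,\pm x^{j+1}$. Then $S\ge0$ on the segment joining these two vectors. The segment avoids the origin, and $D$ vanishes at one of its points. There $\mathrm{on}=\mathrm{off}=S\ge0$, so a multiple of this point lies in $K_j$. ∎

**Pointer Chasing.** Take disjoint sets of nodes $A_0=\{v_0\}$ and $A_1,\dots,A_L$, with $|A_j|=N(20L)^{j-1}$. Let $A_{L+1}=\{0,1\}$. For $0\le j\le L$, player $j$ holds an independent, uniformly random map $\pi_j:A_j\to A_{j+1}$. Put $v_{j+1}=\pi_j(v_j)$. In each round the players write $s$ bits each on a blackboard, in the order $L,L-1,\dots,0$.

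The next lemma is a version of the standard pointer chasing bound [NW93, GM08]. We include a proof because our layers have unequal sizes.

**Lemma 3.2** *Fix $L$. If the transcript of a deterministic $L$-round protocol predicts $v_{L+1}$ with probability at least $0.6$, then $s=\Omega(N)$.*

*Proof:* Let $Z_t$ consist of the first $t$ rounds and $v_1,\dots,v_t$. Let $Y_t$ consist of $Z_{t-1}$ and the round-$t$ messages of players $L,\dots,t$. Fixing $Z_t$ or $Y_t$ imposes separate conditions on the separate maps, so the maps remain independent.

Let $\gamma_t$ be the expected total variation distance from uniform of the law of $v_{t+1}$ given $Z_t$. Thus $\gamma_0=0$. For $u\in A_t$, let $\psi(Y_t,u)\in[0,1]$ be the distance from uniform of the law of $\pi_t(u)$ given $Y_t$.

Given $Y_t$, the rest of $Z_t$ depends only on $\pi_0,\dots,\pi_{t-1}$. Hence $\gamma_t=\mathbf E\,\psi(Y_t,v_t)$. Given $Z_{t-1}$, the rest of $Y_t$ depends only on $\pi_t,\dots,\pi_L$. Hence $v_t$ has the same law given $Y_t$ as given $Z_{t-1}$. It follows that
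$$\gamma_t\le\gamma_{t-1}+\frac1{|A_t|}\sum_{u\in A_t}\mathbf E\,\psi(Y_t,u)\le\gamma_{t-1}+\sqrt{\mathbf H(Y_t)/N}.$$
The last step uses Pinsker's inequality, concavity, and the bound $\sum_u\mathbf I(\pi_t(u);Y_t)\le\mathbf H(Y_t)$ on mutual information. Finally, $\mathbf H(Y_t)\le L(L+1)s+O(\log N)$, while the hypothesis forces $\gamma_L\ge0.1$. ∎

**The Stream.** The stream consists of segments $L,L-1,\dots,0$, and segment $j$ depends only on $\pi_j$.

- For $j<L$, segment $j$ contains $J_wK_j$ for each $u\in A_j$, where $w_0=v_0$, $w_j=u$ and $w_{j+1}=\pi_j(u)$.
- Segment $L$ contains $J_wK_L$ for each $u\in A_L$ with $\pi_L(u)=0$, where $w_0=v_0$ and $w_L=u$.

The other entries of $w$ do not affect these sets. After discretization, $n=\Theta(N)$ and $d=O(\log n)$.

**Proof of Correctness.** Let $v=(v_0,\dots,v_L)$. If $v_{L+1}=0$, the stream contains every $J_vK_j$. Its radius is then at least $1$, by Lemmas 3.1 and 2.3 (ii).

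With probability at least $0.95$, the node $v_j$ is the only preimage of $v_{j+1}$ for every $j<L$. Suppose that this holds and that $v_{L+1}=1$. In a segment $1\le j<L$, each $w$ agrees with $v$ at both positions $j,j+1$ or at neither. In segment $0$ it agrees at position $1$, and in segment $L$ it disagrees at position $L$.

The detour in Lemma 2.3 (i) is $1-\lambda-\mathrm{on}(x)$ in case of agreement, and $1-\lambda-\mathrm{off}(x)$ otherwise. By the definition of the sets $K_j$, the flat $J_v\mathcal F$ has radius at most $\sqrt{1-\lambda+2\eta}$.

Let $\alpha<(1-\lambda)^{-1/2}$, and take $\eta$ small enough. An $\alpha$-estimate then reveals $v_{L+1}$ with probability at least $0.95\cdot2/3>0.6$. One pass is simulated by one round in which the players write the memory state, and the very last message is the prediction. Fixing the random bits and applying Lemma 3.2, we obtain:

**Theorem 3.3** *Fix integers $k,\ell\ge1$ and $1<\alpha<\sqrt{1+1/(4\ell+4\sqrt\ell)}$. Every $k\ell$-pass algorithm that $\alpha$-estimates $R_k^{opt}$ needs $\Omega(n)$ bits of memory, even when $d,\Delta=O(\log n)$.*

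*In particular, $\operatorname{pass}(k,\alpha)>k$ for $1<\alpha<3/\sqrt8$, and $\operatorname{pass}(k,1+\varepsilon)\ge(1-o(1))k/(8\varepsilon)$ as $\varepsilon\to0$.*

## 4 Minimum Radius $k$-flat in Few Passes

### 4.1 Preliminaries

The constant $\alpha^*$ enters through the following inequality.

**Lemma 4.1** *Let $\mathcal F$ be a $k$-flat, and let $\mathcal V_1\subseteq\cdots\subseteq\mathcal V_L$ be flats with $\dim\mathcal V_L\ge k$. There is a $k$-flat $\mathcal G\subseteq\mathcal V_L$ such that, for all $p\in\mathbb R^d$,*
$$\operatorname{dist}(\mathcal G,p)^2\le(1+e^{-2})\cdot\frac1L\sum_{i=1}^L\mathcal D(\mathcal F,\mathcal V_i,p).$$

*Proof:* Let $g(p)$ be the average of the detours. For $\frac{L-i}L<t\le\frac{L-i+1}L$ put $\Pi(t)=\Pi_{\mathcal V_i}$, and let
$$M=\int_0^1\Pi(t)\,\Pi_{\mathcal F}\,\Pi(t)\,dt .$$
The function $g$ is a nonnegative quadratic polynomial with quadratic part $I-M$. So it has a minimizer $o$, and $g(p)\ge(p-o)^T(I-M)(p-o)$. Since $g(p)=g(\operatorname{proj}(\mathcal V_L,p))+\operatorname{dist}(\mathcal V_L,p)^2$, we have $o\in\mathcal V_L$.

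Let $f=f_{\lambda^*}$, $A=\int_0^1f'(t)\Pi(t)\,dt$, and $B(t)=\Pi(t)-f'(t)A$. Using $\int_0^1 f'(t)^2dt=1$, we get
$$M-A\Pi_{\mathcal F}A=\int_0^1B(t)\Pi_{\mathcal F}B(t)\,dt\preceq\int_0^1B(t)^2\,dt=\int_0^1\Pi(t)\,dt-A^2 .$$
The projectors $\Pi(t)$ have a common eigenbasis. For each basis vector there is a $\tau\in[0,1]$ such that $\Pi(t)$ fixes the vector when $t\le\tau$ and annihilates it when $t>\tau$. On this vector the right side has eigenvalue $\tau-f(\tau)^2$, which is at most $\lambda^*$ by (1).

As $A\Pi_{\mathcal F}A$ has rank at most $k$, at most $k$ eigenvalues of $M$ exceed $\lambda^*$. The range of $M$ is parallel to $\mathcal V_L$, so we can choose $k$ top eigenvectors parallel to $\mathcal V_L$. Let $\mathcal G$ be the flat through $o$ in these directions. Since $M\preceq I$, we have $g(p)\ge(1-\lambda^*)\operatorname{dist}(\mathcal G,p)^2$. ∎

From now on, $\mathcal F$ is an optimal $k$-flat for $P$, $R=R_k^{opt}(P)$, and $\Gamma=4(k+2)^2$. The initial approximation in [HV04] takes $k$ scans, so we need a replacement for it. We use a standard maximum-volume argument.

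**Lemma 4.2** *In two passes, keeping $O(k^2\log(d\Delta))$ points, we can either find a $k$-flat containing $P$, or find affinely independent anchors $a_0,\dots,a_k\in P$ and a number $r$ with $0<R\le r\le\Gamma R$. In the latter case every $p\in P$ has a representation*
$$p=\sum_ic_ia_i+y,\qquad\sum_ic_i=1,\quad\sum_i|c_i|\le\Gamma,\quad\|y\|\le r, \tag{2}$$
*which can be computed from $p$ and the anchors.*

*Proof:* Let $\operatorname{vol}_j(T)$ be $j!$ times the largest volume of a $j$-simplex with vertices in $T$, or $0$ if there is none. For nonempty $T$, $\operatorname{vol}_0(T)=1$. In the first pass, start with $S=\emptyset$ and insert $p$ whenever $\operatorname{vol}_j(S\cup\{p\})>2\operatorname{vol}_j(S)$ for some $0\le j\le k+1$. By integrality, nonzero values of $\operatorname{vol}_j$ lie in $[1,(2\Delta\sqrt d)^j]$. This gives the bound on $|S|$.

Suppose that $T\subseteq P$, and that adding $p$ to $T$ at most doubles each of these volumes. Let $B$ be a largest simplex of $T$ of dimension $\min(k,\dim\operatorname{affine}(T))$. We claim that $p$ is within $2(k+2)R$ of an affine combination of $B$ with coefficients in $[-2,2]$.

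Consider the barycentric coordinates of the projection of $p$ onto $\operatorname{affine}(B)$. Replacing a vertex of $B$ by $p$ multiplies the volume by at least the absolute value of the corresponding coordinate. This bounds the coefficients. If $\dim\operatorname{affine}(T)<k$, then $p\in\operatorname{affine}(B)$, since zero volumes remain zero. Otherwise,
$$\operatorname{dist}(\operatorname{affine}(B),p)\operatorname{vol}_k(T)\le2\operatorname{vol}_{k+1}(T)\le2(k+2)R\operatorname{vol}_k(T).$$
For the last step, note that a $(k+1)$-simplex of $P$ has inradius at most $R$. Its normalized volume is its inradius times the sum of the normalized volumes of its facets. This proves the claim.

If $\dim\operatorname{affine}(S)<k$ at the end, then $P\subseteq\operatorname{affine}(S)$. Otherwise, let the anchors be the vertices of a largest $k$-simplex of $S$. Apply the claim to each discarded point, with $T$ the set held on its arrival. Apply it also to each point of $S$, with $T=S$. Substituting one representation into the other gives (2), with $\Gamma R$ in place of $r$.

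In the second pass, choose for each $p$ admissible coefficients that minimize $\|y\|$, and let $r$ be the largest $\|y\|$. If $r=0$, the anchors span a flat containing $P$. ∎

**Lemma 4.3** *Let $\mathcal V$ be a known $m$-flat containing the anchors, and let $0<\delta\le1$.*

*(i) Let $\mathcal G$ be a flat within distance $r$ of every anchor. There is a string of $(m/\delta)^{O(1)}$ bits from which, given any $p\in P$, we can compute $\mathcal D(\mathcal G,\mathcal V,p)-(1+2\delta)R^2$ with error at most $\delta R^2$.*

*(ii) In one pass, keeping $\exp((m/\delta)^{O(1)})$ points, we can find a $k$-flat in $\mathcal V$ whose squared radius is within $\delta R^2$ of the best among the $k$-flats in $\mathcal V$.*

*Proof:* Let $u_1,\dots,u_m$ be an orthonormal basis parallel to $\mathcal V$. Let $\xi(p)$ list the numbers $c_i$ and $\langle y,u_j\rangle/r$ from (2), so that $\|\xi(p)\|_1\le\Gamma+m$.

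The map $\rho(x)=x-\operatorname{proj}(\mathcal G,x)$ is affine, and $\operatorname{proj}(\mathcal V,p)=\sum_ic_ia_i+\Pi_{\mathcal V}y$. Hence $\rho(\operatorname{proj}(\mathcal V,p))$ is the combination, with coefficients $\xi(p)$, of the vectors $\rho(a_i)$ and $r(I-\Pi_{\mathcal G})u_j$. These have length at most $r$, so
$$\mathcal D(\mathcal G,\mathcal V,p)=\operatorname{dist}(\mathcal V,p)^2+r^2\,\xi(p)^TQ\,\xi(p) \tag{3}$$
for a matrix $Q$ with entries in $[-1,1]$. For (i), round the entries of $Q$ and the number $R^2/r^2$, using $r\le\Gamma R$.

For (ii), impose a grid of side $\delta/\mathrm{poly}(m)$ on the bounded vectors $(\xi(p),\operatorname{dist}(\mathcal V,p)^2/r^2)$. Keep the anchors and one point from each nonempty cell. Return the best $k$-flat $\mathcal G\subseteq\mathcal V$ for the kept points. Its radius on them is at most $r$, since the flat spanned by the anchors is a candidate. So (3) applies, and for a fine enough grid $\operatorname{dist}(\mathcal G,p)^2$ varies by at most $\delta R^2$ within a cell. ∎

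### 4.2 The Algorithm

Let $0<\varepsilon\le1$ and $\delta=\varepsilon/10$. As in [HV04], we first assume an oracle that knows $\mathcal F$. Apply Lemma 4.2, and initialize $\mathcal V$ to the flat spanned by the anchors. Initially, and whenever $\mathcal V$ changes, the oracle supplies the string of Lemma 4.3 (i). In **variant A** it does so for $\mathcal G=\mathcal F$. In **variant B** it does so for $\mathcal G=\operatorname{proj}(\mathcal V,\mathcal F)$.

We make $L$ passes, with $L$ specified below. When a point $p$ arrives and the computed value is positive, we *insert* it: we store $p$ and replace $\mathcal V$ by $\operatorname{affine}(\mathcal V\cup\{p\})$. Thus an inserted point had $\mathcal D(\mathcal G,\mathcal V,p)>(1+\delta)R^2$. Right after any point is processed, it satisfies
$$\mathcal D(\mathcal G,\mathcal V,p)\le(1+3\delta)R^2. \tag{4}$$
Finally, we apply Lemma 4.3 (ii) to the last flat $\mathcal V$.

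**The Number of Insertions.** For $p\in P$, put
$$p'=\operatorname{proj}(\mathcal F,p),\quad w=p-p',\quad z=p-\operatorname{proj}(\mathcal V,p),\quad v=p'-\operatorname{proj}(\mathcal V,p').$$
Then $\|w\|\le R$ and $z-v=(I-\Pi_{\mathcal V})w$.

Consider a moment when all of $P$ is within $\beta R$ of $\mathcal V$, where $\beta\ge1$. Initially we may take $\beta=\Gamma$. At this moment the vectors $v$ have length at most $2\beta R$, and they span a space of dimension at most $k+1$. Let the columns of $W_0$ be an orthonormal basis of that space.

At all later times $v=W\gamma$, where $W=(I-\Pi_{\mathcal V})W_0$ and the vector $\gamma=\gamma(p)$ has length at most $2\beta R$. Inserting $p$ adds the direction $u=z/\|z\|$ to $\mathcal V$; the inequalities below show that $z\ne0$. This subtracts $gg^T$ from $W^TW$, where $g=W^Tu$. Note that $\langle g,\gamma\rangle=\langle v,u\rangle$.

In variant A,
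$$\mathcal D(\mathcal F,\mathcal V,p)\le\|z\|^2+\|w-z\|^2=\|w\|^2+2\langle v,z\rangle .$$
So an inserted point has $\langle v,z\rangle>\delta R^2/2$. With $\beta=\Gamma$ and $\|z\|\le\Gamma R$, this gives $\|g\|\ge\delta/(4\Gamma^2)$. The trace of $W^TW$ is initially at most $k+1$, so there are at most $16(k+1)\Gamma^4/\delta^2$ insertions.

In variant B we use a determinant potential, in the spirit of the analysis of greedy bases in [DPW13]. Here
$$\mathcal D(\mathcal G,\mathcal V,p)\le\|z\|^2+\|\Pi_{\mathcal V}w\|^2\le R^2+\sigma,\qquad\text{where }\sigma=\|z\|^2-\|z-v\|^2 .$$
So an inserted point has $\sigma>\delta R^2$. Since $2\langle v,z\rangle=\sigma+\|v\|^2$ and $\|z\|^2\le\sigma+R^2$,
$$\langle v,u\rangle^2\ge\frac{\sigma(\sigma+\|v\|^2)}{4(\sigma+R^2)}\ge\frac\delta8\left(\delta R^2+\|v\|^2\right).$$
Let $C=\frac\delta{4\beta^2}I+W^TW$, so that $\gamma^TC\gamma\le\delta R^2+\|v\|^2$. An insertion multiplies $\det C$ by
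$$1-g^TC^{-1}g\le1-\frac{\langle g,\gamma\rangle^2}{\gamma^TC\gamma}\le1-\frac\delta8 .$$
The eigenvalues of $C$ stay between $\delta/(4\beta^2)$ and $1+\delta/(4\beta^2)$. Hence the number of later insertions is at most
$$\frac{8(k+1)}\delta\ln\left(1+\frac{4\beta^2}\delta\right). \tag{5}$$

**Proof of Correctness.** In variant A, take $L=\lceil1/\delta^2\rceil$, and let $\mathcal V_i$ be the flat at the end of pass $i$. Fix $p\in P$, and let $\mathcal U_i$ be the flat right after $p$ is processed in pass $i$. Thus $\mathcal U_1\subseteq\mathcal V_1\subseteq\mathcal U_2\subseteq\cdots$. Put $b=R\sqrt{1+3\delta}$, and let $\zeta_i$ be the distance between the projections of $p$ onto $\mathcal U_i$ and $\mathcal V_i$. By (4),
$$\mathcal D(\mathcal F,\mathcal V_i,p)\le\operatorname{dist}(\mathcal U_i,p)^2-\zeta_i^2+\bigl(\operatorname{dist}(\mathcal F,\operatorname{proj}(\mathcal U_i,p))+\zeta_i\bigr)^2\le b^2+2b\zeta_i .$$
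By Pythagoras, $\sum_i\zeta_i^2\le\operatorname{dist}(\mathcal U_1,p)^2\le b^2$. So the average detour of $p$ is at most $b^2(1+2/\sqrt L)$. By Lemmas 4.1 and 4.3 (ii), the output has squared radius at most
$$\left((\alpha^*)^2(1+3\delta)(1+2\delta)+\delta\right)R^2\le(\alpha^*+\varepsilon)^2R^2 .$$

In variant B, (4) lets us take $\beta=2$ after the first pass. By (5), some pass among the first $L=O((k/\varepsilon)\log(2/\varepsilon))$ inserts nothing. During that pass, (4) holds for all of $P$ with a single flat $\mathcal G\subseteq\mathcal V$ of dimension at most $k$. So the output has squared radius at most $(1+4\delta)R^2\le(1+\varepsilon)^2R^2$.

**Removing the Oracle.** Both variants make $(k/\varepsilon)^{O(1)}$ insertions, so the oracle supplies $(k/\varepsilon)^{O(1)}$ bits in total. Run one copy of the algorithm for each possible string, side by side, and stop any copy that exceeds the bound on insertions. One more pass measures the radii of the resulting flats, and we return the best. This proves:

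**Theorem 4.4** *Let $0<\varepsilon\le1$, and let $P$ be a stream of points in $\{-\Delta,\dots,\Delta\}^d$. A deterministic algorithm can compute a $k$-flat, together with its radius, with either of the following guarantees:*

*(i) the radius is at most $(\alpha^*+\varepsilon)R_k^{opt}(P)$, after $O(1/\varepsilon^2)$ passes;*

*(ii) the radius is at most $(1+\varepsilon)R_k^{opt}(P)$, after $O((k/\varepsilon)\log(2/\varepsilon))$ passes.*

*The algorithm keeps $\exp((k/\varepsilon)^{O(1)})+O(k^2\log(d\Delta))$ input points and $\exp((k/\varepsilon)^{O(1)})$ further bits. The constants in the numbers of passes are absolute.*

## 5 A Lower Bound up to the Threshold

We now show that the constant $\alpha^*$ in Theorem 4.4 (i) cannot be lowered.

### 5.1 Preliminaries

The first lemma supplies the extremal example for Lemma 4.1.

**Lemma 5.1** *For every $0<\lambda<\lambda^*$, there are numbers $2\lambda=t_1<\cdots<t_m=1$ and a unit vector $\nu\in\mathbb R^m$ such that all eigenvalues of the matrix with entries $\min(t_a,t_b)\,(I-\nu\nu^T)_{ab}$ are at least $\lambda$.*

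*Proof:* Space the $t_a$ equally, and let $f$ be the piecewise linear interpolant of $f_\lambda$ at $0,t_1,\dots,t_m$. By (1), for large $m$ the energy $\mathcal E=\int_0^1f'(t)^2dt$ is at least $1$. Let $\omega_a>0$ be the drop in the slope of $f$ at $t_a$, where the slope after $1$ is taken to be zero. Then
$$f(t)=\sum_b\omega_b\min(t,t_b),\qquad\mathcal E=\sum_a\omega_af(t_a).$$
Put $\nu_a=\sqrt{\omega_af(t_a)/\mathcal E}$. For $x\in\mathbb R^m$ let $y_a=\nu_ax_a/\omega_a$. Using $2y_ay_b\le y_a^2+y_b^2$, we get
$$\sum_{a,b}\min(t_a,t_b)\,\nu_a\nu_bx_ax_b\le\sum_a\omega_af(t_a)y_a^2=\frac1{\mathcal E}\sum_af(t_a)^2x_a^2\le\sum_a(t_a-\lambda)x_a^2 .$$
This is the assertion. ∎

The second lemma is an approximate S-lemma in which the loss is in the dimension. Its proof uses randomized rounding, in the spirit of [NRT99].

**Lemma 5.2** *Let $A_1,\dots,A_q$ be symmetric matrices of norm at most $2$, such that $\min_ix^TA_ix\le0$ for every $x$. Let $\delta>0$ and $T=\lceil9q/\delta^2\rceil$. Then some convex combination of the $A_i$ has fewer than $T$ eigenvalues greater than $\delta$.*

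*Proof:* Suppose not. Consider the compact convex set of matrices $\Sigma$ with $0\preceq\Sigma\preceq I/T$ and trace $1$. For each convex combination $A$, this set contains a $\Sigma$ with $\operatorname{tr}(\Sigma A)>\delta$, namely the normalized projector onto $T$ top eigenvectors. By the minimax theorem, a single $\Sigma$ has $\operatorname{tr}(\Sigma A_i)\ge\delta$ for all $i$.

Let $x$ be a centered Gaussian vector with covariance $\Sigma$. Then $x^TA_ix$ has mean at least $\delta$ and variance $2\operatorname{tr}((\Sigma A_i)^2)\le8/T$. By Chebyshev's inequality, it is nonpositive with probability less than $1/q$. So some $x$ makes all $q$ forms positive, a contradiction. ∎

The last tool is *tree pointer jumping*. Take a complete $N$-ary tree of depth $L$. For $j<L$, the input $X_j$ selects a child of each node at depth $j$. The input $X_L$ assigns a bit to each leaf. All choices are uniform and independent. The answer is the bit at the leaf reached by following the pointers from the root.

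Player $j$ sees all the inputs *except* $X_j$. Players $0,\dots,L-1$ write $s\ge1$ bits each on a blackboard, in this order, and then player $L$ guesses the answer. The following bound is due, up to its dependence on $L$, to Viola and Wigderson [VW09]. We give a short proof based on their direct product approach.

**Lemma 5.3** *If $N\ge2500L^2s$, every deterministic protocol succeeds with probability less than $2/3$.*

*Proof:* Consider the game on $t$ independent trees of depth $h$, with messages of $st$ bits. The last player guesses all $t$ answers, and $Z$ is the number of correct guesses. Put $b=50Ls$. We show by induction on $h$ that, for all $t$ and all protocols,
$$\mathbf E\,e^{Z/2}\le e^{t\varphi_h},\qquad\text{where }\varphi_h=\frac9{32}+h\left(\frac sb+\frac bN\right).$$
For $h=0$ the guesses are blind, and $(1+e^{1/2})/2\le e^{9/32}$.

Let $h\ge1$ and $Y=(X_1,\dots,X_h)$. The first message depends only on $Y$. Let $Z_\mu$ be the score when this message is replaced by a fixed string $\mu$. For independent copies $X_0^1,\dots,X_0^b$ of the root pointers, Jensen's inequality gives
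$$\left(\mathbf E\,e^{Z/2}\right)^b\le\mathbf E\exp\Bigl(\tfrac12\sum_lZ(X_0^l,Y)\Bigr)\le\sum_\mu\mathbf E\exp\Bigl(\tfrac12\sum_lZ_\mu(X_0^l,Y)\Bigr).$$

Fix $\mu$ and the copies. They make $tb$ selections of subtrees of depth $h-1$. Let $C$ be the number of selections that repeat an earlier one. Fix the contents of the unselected subtrees, and add $C$ dummy trees.

By running the $b$ executions together, players $1,\dots,h$ play the game on $tb$ trees of depth $h-1$, with messages of $stb$ bits. They use the first guess made for each subtree, and guess arbitrarily on the dummies. Their score is at least $\sum_lZ_\mu(X_0^l,Y)-C$.

Each selection is a repeat with conditional probability at most $b/N$, so $\mathbf E\,e^{C/2}\le e^{tb^2/N}$. By induction, the displayed sum is at most $2^{st}e^{tb^2/N}e^{tb\varphi_{h-1}}\le e^{tb\varphi_h}$, as required.

Now take $t=1$ and $h=L$. By Jensen's inequality, the success probability is at most $2\varphi_L\le9/16+0.08<2/3$. ∎

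### 5.2 The Construction

Fix $1<\alpha<\alpha^*$. Choose $\beta$ with $\alpha<\beta<\alpha^*$, and $\delta>0$ so small that
$$\lambda=1-1/\beta^2+4\delta<\lambda^* .$$
Take $m$, $t_a$ and $\nu$ from Lemma 5.1, and put $\kappa=\lceil m/\delta\rceil$. All these depend only on $\alpha$. Given a number of passes $q$, set
$$L=q\kappa-1,\qquad T=\lceil9q/\delta^2\rceil,\qquad n_h=(\kappa T+1)\bigl(m(L+1)^m\bigr)^{L-h}\quad(0\le h\le L),$$
and let $n_{L+1}=0$. The *color* of an index $i\in\{0,\dots,L\}$ is $i\bmod\kappa$. Each color has $q$ indices.

**The Configuration.** The *height* of a tuple $(j_1,\dots,j_m)\in\{0,\dots,L\}^m$ is its largest entry. For each tuple of height $h$, take $n_h$ copies of $\mathbb R^m$, called *blocks*. Let $E$ be the orthogonal sum of all the blocks, and assign the $a$-th coordinate of a block to $H_{j_a}$. Let $\mathcal F$ be the sum of the hyperplanes $\nu^\perp$ of the blocks.

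The dimension of $\mathcal F$ is $k_0=(q+1)^{O(q)}$. To handle any $k>k_0$, add $k-k_0$ new coordinates to both $H_0$ and $\mathcal F$.

Let $E_i=H_0\oplus\cdots\oplus H_i$ and $M_i=\Pi_{E_i}\Pi_{\mathcal F}\Pi_{E_i}$.

**Lemma 5.4** *Let $\theta$ be a probability vector on $\{0,\dots,L\}$ with all entries at most $1/\kappa$. Then $M=\sum_i\theta_iM_i$ has more than $k+\kappa T$ eigenvalues that are at least $\lambda-\delta$.*

*Proof:* Let $\tau(j)=\sum_{i\ge j}\theta_i$. The matrix $M$ is block diagonal. On a block with tuple $(j_1,\dots,j_m)$ its entries are
$$\min(\tau(j_a),\tau(j_b))\,(I-\nu\nu^T)_{ab}.$$
On the added coordinates it is the identity.

Let $j_a^*$ be the largest $j$ with $\tau(j)\ge t_a$, so that $t_a\le\tau(j_a^*)<t_a+1/\kappa$. Let $h$ be the height of this tuple. On each of its $n_h$ blocks, $M$ differs from the matrix of Lemma 5.1 by at most $m/\kappa\le\delta$ in norm. So all $m$ eigenvalues there are at least $\lambda-\delta$.

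On every block of height at most $h$, we have $M\succeq\tau(h)\Pi_{\mathcal F}\succeq2\lambda\Pi_{\mathcal F}$. Such a block therefore contributes at least $m-1$ eigenvalues, which is its share of $k$. There are at most $(L+1)^mn_{h+1}$ higher blocks. The total is thus at least
$$k+n_h-(m-1)(L+1)^mn_{h+1}>k+\kappa T.\qquad∎$$

For each color $c$, define the compact symmetric set
$$K_c=\{x\in E:\ \mathcal D(\mathcal F,E_i,x)+\delta\|x\|^2\le1\text{ for all }i\text{ of color }c\}.$$

**Lemma 5.5** *Every linear subspace $\mathcal G\subseteq E$ of dimension at most $k$ has $\mathcal{RD}(\mathcal G,\bigcup_cK_c)>\beta$.*

*Proof:* Suppose not, and put
$$A_i=I-\Pi_{\mathcal G}-\beta^2\bigl((1+\delta)I-M_i\bigr).$$
These matrices have norm at most $2$. Scaling a nonzero $x$ to the boundary of $K_c$ shows that $x^TA_ix\le0$ for some $i$ of color $c$. By Lemma 5.2, there is a probability vector $\theta^c$ supported on color $c$ such that $\sum_i\theta_i^c\,x^TA_ix\le\delta\|x\|^2$ on a subspace of codimension less than $T$.

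Intersect these $\kappa$ subspaces with $\mathcal G^\perp$. The result has codimension at most $k+\kappa T$. Let $\theta$ be the average of the $\theta^c$. Their supports are disjoint, so Lemma 5.4 applies to $\theta$. The intersection therefore contains a unit vector $x$ with $x^TMx\ge\lambda-\delta$. For this vector,
$$\delta\ge\sum_i\theta_i\,x^TA_ix\ge1-\beta^2(1-\lambda+2\delta)=2\beta^2\delta,$$
a contradiction. ∎

**The Stream.** Use the nodes of the $N$-ary tree of depth $L$ as the nodes of Section 2.3. (A branching tree of nearly orthogonal directions also appears in the one-pass bound of [GHM26].) Identify a leaf $w$ with its path $(w_0,\dots,w_L)$ from the root.

Given an instance of tree pointer jumping, say that $w$ *obeys level* $j<L$ if $X_j(w_j)=w_{j+1}$. Say that it obeys level $L$ if $X_L(w_L)=0$.

The stream has segments $0,\dots,\kappa-1$. Segment $c$ contains $J_wK_c$ for every leaf $w$ that obeys all levels whose color is *not* $c$. After discretization, $n=\Theta(N^L)$ and $d=O(\log n)$.

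**Proof of Correctness.** Let $v$ be the leaf reached by following the pointers. If the answer is $0$, then $v$ obeys every level, and the stream contains $J_vK_c$ for all $c$. Its radius is at least $\beta$, by Lemmas 5.5 and 2.3 (ii).

Suppose that the answer is $1$. Let $w$ occur in segment $c$, and let $i$ be the depth of the last common node of $w$ and $v$. Then $w$ disobeys level $i$: either it leaves the pointer path there, or $i=L$ and its bit is $1$. So $i$ has color $c$. If $\eta\le\delta/2$, Lemma 2.3 (i) gives, for all $x\in K_c$,
$$\operatorname{dist}(J_v\mathcal F,J_wx)^2\le\mathcal D(\mathcal F,E_i,x)+2\eta\|x\|^2\le1 .$$
Since $\alpha<\beta$, for small enough $\eta$ an $\alpha$-estimate of the radius determines the answer.

A $q$-pass algorithm reads $q\kappa=L+1$ segments. Number them $0,\dots,L$ in the order in which they are read. The one numbered $j$ is segment $j\bmod\kappa$, which does not depend on $X_j$. So player $j$ can run the algorithm on it and write down the memory state, and player $L$ obtains the estimate. This way of reducing several rounds to a one-way protocol also comes from [VW09]. After we fix the random bits, Lemma 5.3 shows that the memory exceeds $N/(2500L^2)=\Omega(n^{1/L})$. We have shown:

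**Theorem 5.6** *For every $1<\alpha<\sqrt{1+e^{-2}}$ there is a constant $C$ with the following property. Fix $q\ge1$ and $k\ge(q+1)^{Cq}$. Every $q$-pass algorithm that $\alpha$-estimates $R_k^{opt}$ needs $\Omega(n^{1/(Cq)})$ bits of memory, even when $d,\Delta=O(\log n)$. The implied constants may depend on $\alpha$, $q$ and $k$.*

Combining Theorems 3.3, 4.4 and 5.6 gives the following.

**Corollary 5.7** *Fix $\alpha>1$. As $k\to\infty$,*
$$\operatorname{pass}(k,\alpha)=\begin{cases}O(1)&\text{if }\alpha>\sqrt{1+e^{-2}},\\[2pt] \Omega(\log k/\log\log k)&\text{if }\alpha<\sqrt{1+e^{-2}},\\[2pt] \Theta(k)&\text{if }\alpha<3/\sqrt8 .\end{cases}$$

## 6 Conclusions

With small memory, the repeated scanning in [HV04] can be shortened to about $k/\varepsilon$ passes and no further, up to a factor $O(\log(1/\varepsilon))$. The dependence on $k$ disappears once the approximation factor exceeds $\sqrt{1+e^{-2}}$.

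Three questions remain open. For $3/\sqrt8\le\alpha<\sqrt{1+e^{-2}}$, we only know that the number of passes grows at a rate between $\log k/\log\log k$ and $k$. We do not know whether it is bounded at the threshold itself. Finally, can the logarithm in Theorem 4.4 (ii) be removed?
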